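# How Many Parameters Does Near-Optimal Metric Differential Privacy Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal metric differentially private (mDP) mechanism on an $n$-point space is a table of $n^2$ probabilities. Imola et al. [2022] proposed optimizing only $r$ entries per point and filling in the others with exponential tails. Their evidence that this preserves utility was experimental. We determine how large $r$ must be.

We show that every $\epsilon$-mDP mechanism on every finite metric space can be replaced by a $(1+\eta)\epsilon$-mDP mechanism that has nearly the same loss and only $O_\eta(n\log n)$ parameters. The replacement is an exponential mechanism over weighted clusters of points. We also prove a matching lower bound. To come within a factor $1+\eta^2$ of the optimal loss, the worst-case number of parameters per point, for large $n$, is
$$(1/\eta)^{(1+o(1))/\eta}\,\ln n .$$
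The lower bound applies to any encoding from which a user computes their output distribution using their own distances. Without privacy slack, $n^{1+\Omega(1)}$ parameters can be necessary. In doubling metrics, by contrast, a linear program of size $n\cdot\mathrm{poly}(1/\eta)$ suffices.

## 1 INTRODUCTION

Metric differential privacy requires nearby inputs to have similar output distributions [Chatzikokolakis et al., 2013, Andrés et al., 2013]. It is a standard model for releasing locations and words. The mechanism that minimizes the expected distance between input and output solves a linear program (LP) with $n^2$ variables [Bordenabe et al., 2014]. For a realistic vocabulary, even storing the solution is a burden. The exponential mechanism [McSherry and Talwar, 2007] needs no table, but can be far from optimal.

Imola et al. [2022] interpolate between the two. Their mechanism, ConstOPTMech, optimizes the entries for the $r$ nearest neighbors of each input and takes the rest from a weighted exponential mechanism. They conjecture that little is gained by optimizing the remaining entries, and observe that larger spaces need larger $r$. This raises a basic question: how many free parameters does it take to match the optimal mechanism? Our contributions are as follows.

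(a) We prove a sparsification theorem for mDP (Section 3). Any mechanism on any metric space can be reduced to $O(\log n)$ parameters per point, at an arbitrarily small constant cost in privacy and loss. The bound does not depend on $\epsilon$, the dimension or the aspect ratio. A near-optimal sparse mechanism can be found using only LPs with $n$ variables.

(b) We show that this is tight (Section 4), both in the factor $\log n$ and in the dependence on the privacy slack, including the leading constant in the exponent. The lower bound also holds for the number of bits in an arbitrary encoding.

(c) We show that geometry helps exponentially (Section 5). In doubling metrics, a nearest-neighbor LP of linear size is near-optimal. This addresses the question with which Imola et al. conclude.

**Related Work in Metric DP.** Bordenabe et al. [2014] use spanners to reduce the number of constraints, but keep $n^2$ variables. Later work improves scalability by decomposition [Qiu, 2024], by optimizing over representative records [Liu and Qiu, 2025], and by extending a mechanism from a seed set [Qiu, 2026, Liu and Qiu, 2026]. To our knowledge, none of these methods guarantees near-optimal loss on every metric with $o(n^2)$ parameters, and no lower bound on the number of parameters was known. Boedihardjo et al. [2024] show that on connected spaces the exponential mechanism on a net is optimal up to constant factors in both loss and privacy. Our two factors tend to one.

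**Related Work in Compressing Mechanisms.** A separate literature shortens the *message* sent by a user who already has access to the mechanism [Feldman and Talwar, 2021, Liu et al., 2024]. We shorten the description of the mechanism itself.

The closest technique is the Poisson private representation of Liu et al. [2024]. It selects among random candidates with weights of the form $(\text{likelihood}/\text{threshold})^p$, and multiplies the privacy parameter by $2p$. We use a capped version of these weights. We also use the sampling argument for sparse mixed strategies [Althöfer, 1994, Lipton and Young, 1994] and the extension formula of McShane [1934]. Borgs et al. [2018] applied such an extension to private mechanisms, losing a factor of two in normalization.

## 2 TECHNICAL PRELIMINARIES

Let $(\mathcal W,d)$ be a metric space with $n\ge2$ points, and let $B(u,R)$ denote a closed ball. A nonnegative function $f$ is *$\alpha$-smooth* if $f(u)\le e^{\alpha d(u,u')}f(u')$ for all $u,u'$. Sums, maxima and minima of $\alpha$-smooth functions are $\alpha$-smooth.

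### 2.1 PRIVACY AND LOSS

A mechanism is a stochastic matrix $M$ indexed by $\mathcal W\times\mathcal W$. It is *$\epsilon$-private* if its columns are $\epsilon$-smooth. Its loss is
$$\mathcal L(M,u)=\sum_v d(u,v)M_{uv},\qquad \mathcal L(M)=\max_u\mathcal L(M,u).$$
We write $\mathrm{OPT}(\epsilon)$ for the least loss of an $\epsilon$-private mechanism.

**Definition 1.** A mechanism is *$(\eta,\delta)$-optimal* if it is $(1+\eta)\epsilon$-private and has loss at most $(1+\delta)\mathrm{OPT}(\epsilon)$.

Here $\delta$ is a tolerance in the loss. All privacy guarantees in this paper are pure.

For a nonnegative matrix $G$ with positive row sums $Z_G(u)$, the *normalization* of $G$ is the mechanism $G_{uv}/Z_G(u)$. If the columns of $G$ are $\alpha$-smooth and $Z_G$ is $\alpha'$-smooth, the normalization is $(\alpha+\alpha')$-private. The usual factor of two comes from taking $\alpha'=\alpha$. The following lemma helps us avoid it. All proofs appear in Appendix A.

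**Lemma 1.** *Let $M$ be $\alpha$-private, and let $0\le F\le M$ have $\alpha$-smooth columns. Suppose that in each row, the entries where $F\ne M$ have total $M$-mass at most $\zeta$. Then $1-\zeta\le Z_F\le1$ and $|Z_F(u)-Z_F(u')|\le3\zeta\alpha\, d(u,u')$.*

### 2.2 SIZE OF A MECHANISM

**Definition 2 (Clustered mechanism).** A *clustered mechanism* consists of a rate $\alpha$ and a list of clusters. Cluster $i$ has a label $v_i\in\mathcal W$, a nonempty set $A_i\subseteq\mathcal W$ of *anchors*, and weights $w_i(a)>0$ for $a\in A_i$. Its score at $u$ is
$$\phi_i(u)=\max_{a\in A_i}w_i(a)\,e^{-\alpha d(u,a)}.$$
The mechanism is the normalization of $G_{uv}=\sum_{i:v_i=v}\phi_i(u)$. Its *size* is $\sum_i|A_i|$.

A user picks a cluster with probability proportional to its score and releases its label. This takes time linear in the size and uses only the distances $d(u,\cdot)$.

The weighted exponential mechanism is the case $A_i=\{v_i\}$. At the other extreme, every $\alpha$-private $M$ is a clustered mechanism of size at most $n^2$, with one cluster per nonzero column.

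Let $r^*(n,\eta,\delta)$ be the least $r$ such that every $n$-point space has, for every $\epsilon$, an $(\eta,\delta)$-optimal clustered mechanism of size at most $nr$.

## 3 SPARSIFYING ANY MECHANISM

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\eta\le1/4$ and $0<\delta\le1$, and let $M$ be an $\epsilon$-private mechanism on any $n$-point metric space. Then there is a $(1+\eta)\epsilon$-private clustered mechanism $H$ such that*
$$\mathcal L(H,u)\le\mathcal L(M,u)+\delta\mathcal L(M)\quad\text{for all }u,$$
*and each point is an anchor of at most*
$$r=\Big(\frac{C\ln(1/\eta)}{\eta}\Big)^{1/\eta}\,\frac{\ln n}{\delta^{4}}$$
*clusters. Given any one cost matrix $c\ge0$, we can also require $\sum_{u,v}c_{uv}H_{uv}\le(1+\delta)\sum_{u,v}c_{uv}M_{uv}$.*

The last sentence covers expected loss under any prior and any nonnegative loss function, which is the objective of Bordenabe et al. [2014].

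### 3.1 DECOMPOSING A COLUMN

Sampling individual entries of $M$ destroys privacy. Sampling whole columns does not help, because each column is dense and may have entries at many scales. We therefore first write each column as a mixture of bounded smooth functions, indexed by a threshold $\tau$. A point is an anchor only when its entry is large relative to $\tau$.

For $0<\theta\le1$ and $0<\beta\le1/100$, put
$$p=1+\theta,\qquad \gamma=(p\beta)^{1/\theta},\qquad \psi(x)=\frac\theta p\min(1,x)^p .$$
Direct integration gives, for $x>0$,
$$\int_0^\infty\psi(x/\tau)\,d\tau=x,\qquad\int_{x/\gamma}^\infty\psi(x/\tau)\,d\tau=\beta x. \tag{1}$$
We replace the part $\tau>x/\gamma$ by exponential tails from other anchors. This loses some mass, which a correction factor $\lambda$ restores exactly.

**Lemma 2.** *Let $f:\mathcal W\to(0,1]$ be $\epsilon_1$-smooth, let $A\subseteq\mathcal W$ be nonempty, and put $\alpha=p\epsilon_1/(1-8\beta)$. There is $\lambda:A\to[\frac12,\frac1{1-\beta}]$ such that the functions*
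$$g_\tau(u)=\max_{a\in A:\ f(a)\ge\gamma\tau}\lambda(a)\,\psi(f(a)/\tau)\,e^{-\alpha d(u,a)} \tag{2}$$
*satisfy*
$$\int_0^{1/\gamma}g_\tau(u)\,d\tau=f(u)\ \text{ for }u\in A,\qquad \int_0^{1/\gamma}g_\tau(u)\,d\tau\le\frac{f(u)}{1-\beta}\ \text{ for all }u.$$
*An empty maximum is read as $0$.*

### 3.2 SAMPLING THE CLUSTERS

Let $\Lambda=\ln(1/\eta)$ and $\ell=\mathcal L(M)$. We use the parameters
$$\beta=\frac{\eta}{100\Lambda},\qquad\theta=\eta\Big(1-\frac1{2\Lambda}\Big),\qquad\zeta=\min\Big(\frac\delta4,\beta\Big),$$
$$\epsilon_1=(1+2\beta)\epsilon,\qquad R=\frac\ell\zeta,\qquad k=\frac{7\ln n}{\zeta^4},\qquad s=\Big\lceil\frac k\gamma\Big\rceil .$$

> **Algorithm 1: Sparsify**
>
> **Data:** An $\epsilon$-private mechanism $M$ and tolerances $\eta,\delta$.
> **Result:** A clustered mechanism of rate $\alpha=p\epsilon_1/(1-8\beta)$.
>
> For each nonzero column $v$ of $M$:
> 1. Set $f_v(u)=M_{uv}\exp(-2\beta\epsilon\max\{d(u,v)-R,0\})$ and $A_v=B(v,R+1/\epsilon)$.
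> 2. Obtain $\lambda_v$ from Lemma 2, applied to $f_v$ and $A_v$.
> 3. Repeat $s$ times independently: draw $\tau$ uniformly from $(0,1/\gamma]$. Add a cluster with label $v$, anchors $\{a\in A_v:f_v(a)\ge\gamma\tau\}$ and weights $\lambda_v(a)\psi(f_v(a)/\tau)/(\gamma s)$. Discard it if it has no anchors.

Step 1 prevents a rare, distant output from receiving a large score. The analysis shows that the row sums concentrate, and so do their differences between nearby points. Normalization therefore costs almost no privacy.

Algorithm 1 reads one column at a time. As a result, the $n^2$-variable LP never has to be formed.

**Proposition 1.** *Given $\ell\ge\mathrm{OPT}(\epsilon)$ and $0<\delta\le\eta\le1/4$, a randomized algorithm returns, with probability at least $0.99$, a clustered mechanism of size at most $nr$, with $r$ as in Theorem 1. The mechanism is $(1+\eta)(1+2\delta)\epsilon$-private and has loss at most $(1+O(\delta))\ell$. The algorithm solves $\mathrm{poly}(n/\delta)$ LPs with $n$ variables each. Apart from this and its access to $d$, it stores $O(nr)$ numbers.*

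This is a statement about LP dimension and memory. The running time is a large polynomial.

| Method | Parameters | Privacy | Loss$/\mathrm{OPT}(\epsilon)$ |
|---|---|---|---|
| Optimal LP | $n^2$ | $\epsilon$ | $1$ |
| LP on a 3-spanner [Bordenabe et al., 2014] | $n^2$ | $3\epsilon$ | $\le1$ |
| ConstOPTMech [Imola et al., 2022] | $O(nr)$ | $\epsilon$ | no guarantee |
| Theorem 1, any metric | $O_{\eta,\delta}(n\log n)$ | $(1+\eta)\epsilon$ | $\le1+\delta$ |
| Theorem 3, doubling dimension $\kappa$ | $\eta^{-O(\kappa)}n$ | $(1+O(\eta))\epsilon$ | $\le1+4\eta$ |

Table 1: Size and guarantees of mDP mechanisms.

## 4 LOWER BOUNDS

The dependence on $\eta$ in Theorem 1 is steep, and one might blame Definition 2. We rule this out in two broader models.

First, we allow *overrides*: any entry of $G$ may be replaced by an arbitrary nonnegative number before normalization, at a cost of one unit of size. This model contains ConstOPTMech with any choice of free entries. Second, we drop all assumptions on the form of the mechanism.

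**Definition 3 (Local encoding).** A *local encoding* for a family of metrics on $\mathcal W$ assigns to each metric $d$ a bit string $z(d)$ of a fixed length. It also has an arbitrary decoder $\Phi$, common to the family. On input $u$, the mechanism samples from the distribution $\Phi(z(d),u,d(u,\cdot))$.

**Theorem 2.** *There are constants $\eta_0>0$ and $n_0$ with the following property. Let $0\le\eta\le\eta_0$ and $n\ge n_0$, and suppose that either*

*(a) $\eta>0$, $\ \delta\le\eta^2$, $\ n\ge\eta^{-20/\eta}$, and $r=\big(50\,\eta\ln(1/\eta)\big)^{-1/\eta}\ln n$; or*

*(b) $\delta\le10^{-3}$ and $r=\min\{e^{1/\eta},n\}^{1/400}\ln n$, where $e^{1/0}=\infty$.*

*Then there is a family of $n$-point metrics for which the following hold at $\epsilon=1$.*

1. *On every member, each $(\eta,\delta)$-optimal clustered mechanism has size at least $nr$, even with overrides.*
2. *Each local encoding that is $(\eta,\delta)$-optimal on every member uses at least $nr$ bits.*

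Case (b) shows that exponential dependence on $1/\eta$ persists at a constant loss tolerance. It also shows that $n^{1+\Omega(1)}$ parameters are needed when $\eta=0$. Case (a) and Theorem 1 together determine the tradeoff.

**Corollary 1.** *For $0<\eta\le\eta_0$, $\ e^{-1/\eta}\le\delta\le\eta^2$ and $n\ge\max\{n_0,\eta^{-20/\eta}\}$,*
$$\Big(\frac{1}{50\,\eta\ln(1/\eta)}\Big)^{1/\eta}\ \le\ \frac{r^*(n,\eta,\delta)}{\ln n}\ \le\ \Big(\frac{e^4C\ln(1/\eta)}{\eta}\Big)^{1/\eta}.$$
*In particular, $r^*(n,\eta,\delta)=(1/\eta)^{(1+o(1))/\eta}\ln n$ as $\eta\to0$.*

The hard spaces consist of many trees, each with a hub and three other kinds of points. *Probes* force the hub to spread a noticeable mass thinly over many outputs. *Tips* can achieve low loss only by amplifying this thin mass on their own target sets. *Relays* lie close to the tips, so privacy forces them to amplify the same outputs. A relay's own distances reveal nothing about its tip's targets, so that information has to be stored.

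## 5 USING THE GEOMETRY

Theorem 1 chooses its anchors by looking at a mechanism. We now study what is possible when the free entries are chosen in advance by proximity, as in ConstOPTMech. We make two changes to that LP: outputs are restricted to a net, and the row sums are constrained to vary slowly.

Let $0<\eta\le1/4$ and $\mathrm{OPT}(\epsilon)\le\ell\le2\,\mathrm{OPT}(\epsilon)$. Privacy will hold for any $\ell$, so one can try powers of two and keep the best result. Put $\alpha=(1+\eta)\epsilon$ and $R=15\ell/\eta^2$. Let $V$ be a $\nu$-net, that is, a maximal set with pairwise distances greater than $\nu$. Let $E$ be the edges of a $(1+\eta)$-spanner, taken in both directions.

For $u\in\mathcal W$ and $v\in V$, the entry $G_{uv}\ge0$ is a variable if $d(u,v)\le R$. Otherwise it equals $Y_ve^{-\alpha d(u,v)}$ for a variable $Y_v\ge0$. The LP is
$$\begin{aligned}
\mathcal P_{\mathrm{Net}}:\quad&\textbf{minimize }\ \max_u\sum_{v\in V}d(u,v)G_{uv}\ \textbf{ subject to}\\
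&G_{uv}\le e^{\alpha d(u,u')}G_{u'v}&&\forall(u,u')\in E,\ v\in V\\
&Z_G(u)-Z_G(u')\le3\eta\alpha\, d(u,u')&&\forall(u,u')\in E\\
&Z_G(u)\ge1-\eta&&\forall u\in\mathcal W.
\end{aligned}$$

**Theorem 3.** *The normalization of any feasible solution of $\mathcal P_{\mathrm{Net}}$ is $(1+\eta)^2(1+4\eta)\epsilon$-private. Moreover:*

*(a) Suppose $\mathcal W$ has doubling dimension at most $\kappa$, where $\kappa\ge1$, and take $\nu=\eta\ell$. For a suitable spanner, the LP has $\eta^{-O(\kappa)}n$ variables and constraints, and its normalized optimum has loss at most $(1+4\eta)\mathrm{OPT}(\epsilon)$.*

*(b) In any metric space, take $\nu=4\ell$ and let $2\le r\le n$. Then either the LP has $O(nr)$ variables and yields loss $O(\mathrm{OPT}(\epsilon))$, or the exponential mechanism has loss $O\big(\frac{\ln n}{\eta^2\ln r}\big)\mathrm{OPT}(\epsilon)$.*

For locations in the plane, part (a) removes the factor $\log n$ and makes the dependence on $1/\eta$ polynomial.

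## 6 CONCLUSION

A logarithmic number of parameters per point, completed by exponential tails, is enough for near-optimal mDP on every metric space. We determined the price of this sparsity in the privacy budget and showed that no local encoding avoids it. The constants are large, and Theorem 2 shows that small ones require assumptions on the space. It remains open whether high-dimensional Euclidean spaces, such as word embeddings, admit $\mathrm{poly}(1/\eta)\log n$ parameters per point.

## A OMITTED PROOFS

### A.1 Proof of Lemma 1

The bound $1-\zeta\le Z_F\le1$ is immediate. Let $\rho=d(u,u')$. If $\alpha\rho\ge1$, the second claim follows from the first. Otherwise let $\Delta=M-F\ge0$. If $\Delta_{uv}=0$, then $\Delta_{uv}-\Delta_{u'v}\le0$. For the other $v$, smoothness gives
$$\Delta_{uv}-\Delta_{u'v}\le M_{uv}(1-e^{-\alpha\rho})+F_{uv}(e^{\alpha\rho}-1)\le3\alpha\rho M_{uv}.$$
Summing over $v$ gives $Z_F(u')-Z_F(u)\le3\zeta\alpha\rho$. Exchanging $u$ and $u'$ finishes the proof. ∎

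### A.2 Proof of Lemma 2

Note that $\alpha=p\epsilon_1+8\beta\alpha$. Let $\mathcal C$ be the set of $8\beta\alpha$-smooth functions $\lambda:A\to[\frac12,\frac1{1-\beta}]$. It is nonempty and closed. For $\lambda\in\mathcal C$ define $g_\tau$ by (2). It is $\alpha$-smooth, and it vanishes for $\tau>1/\gamma$.

The function $\psi(f/\tau)$ is $p\epsilon_1$-smooth, so
$$\psi(f(a)/\tau)\,e^{-\alpha d(u,a)}\le\psi(f(u)/\tau)\quad\text{for all }a,u. \tag{3}$$
Hence $g_\tau(u)\le\psi(f(u)/\tau)/(1-\beta)$. By (1), the inequality in the lemma holds for every $\lambda\in\mathcal C$.

On $A$, the product $\lambda\cdot\psi(f/\tau)$ is $\alpha$-smooth. So if $u\in A$ and $\tau\le f(u)/\gamma$, the maximum in (2) is attained at $a=u$. By (1), for $u\in A$,
$$\int_0^\infty g_\tau(u)\,d\tau=f(u)\big[(1-\beta)\lambda(u)+t_\lambda(u)\big],\qquad t_\lambda(u):=\frac1{f(u)}\int_{f(u)/\gamma}^\infty g_\tau(u)\,d\tau\in[0,2\beta].$$
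It therefore suffices to find a fixed point of $\Psi\lambda=(1-t_\lambda)/(1-\beta)$.

*$\Psi$ maps $\mathcal C$ into itself.* The range condition follows from $t_\lambda\in[0,2\beta]$. For smoothness, take $u,u'\in A$ at distance $\rho$. We have $f(u)\ge e^{-\epsilon_1\rho}f(u')$ and $g_\tau(u')\le\frac{2\theta}p(f(u')/\tau)^p$. Therefore
$$f(u)t_\lambda(u)\le e^{\alpha\rho}\int_{e^{-\epsilon_1\rho}f(u')/\gamma}^\infty g_\tau(u')\,d\tau\le e^{\alpha\rho}f(u')\Big[t_\lambda(u')+2\beta\big(e^{\theta\epsilon_1\rho}-1\big)\Big].$$
Divide by $f(u)$ and use $t_\lambda(u')\le2\beta$ to get
$$t_\lambda(u)-t_\lambda(u')\le2\beta\big(e^{(\alpha+p\epsilon_1)\rho}-1\big)\le2\beta\big(e^{2\alpha\rho}-1\big).$$
The left side is also at most $2\beta$. Since $\min(1,e^x-1)\le\frac32x$ for $x\ge0$, it is at most $6\beta\alpha\rho$. As $1-t_\lambda\ge3/4$, the logarithms of $\Psi\lambda(u)$ and $\Psi\lambda(u')$ differ by at most $8\beta\alpha\rho$.

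*$\Psi$ is a contraction.* By (3), replacing $\lambda$ by $\lambda'$ changes $g_\tau(u)$ by at most $\|\lambda-\lambda'\|_\infty\psi(f(u)/\tau)$. By (1),
$$\|\Psi\lambda-\Psi\lambda'\|_\infty\le\frac\beta{1-\beta}\|\lambda-\lambda'\|_\infty .$$
Banach's fixed point theorem completes the proof. ∎

### A.3 Proof of Theorem 1

Run Algorithm 1. Let $g_{v,\tau}$ be the functions (2) for column $v$, so that a sample $(v,\tau)$ has score $g_{v,\tau}/(\gamma s)$. Since $g_{v,\tau}\le1$, every score is at most $1/k$. Let $G$ be the matrix of summed scores, $Z=Z_G$, and $H$ its normalization.

**Step 1: the expected matrix.** Let $F=\mathbb EG$, so that $F_{uv}=\int_0^{1/\gamma}g_{v,\tau}(u)\,d\tau$. Its columns are $\alpha$-smooth. By Lemma 2:

- if $u\in A_v$, then $F_{uv}=f_v(u)\le M_{uv}$, with equality when $d(u,v)\le R$;
- if $u\notin A_v$, then $F_{uv}\le M_{uv}e^{-2\beta}/(1-\beta)\le M_{uv}$.

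By Markov's inequality, each row of $M$ puts mass at most $\ell/R=\zeta$ at distance greater than $R$. Hence Lemma 1 applies to $F$.

**Step 2: no sample is expensive.** We claim that
$$d(u,v)\,g_{v,\tau}(u)\le3R. \tag{4}$$
Write $\rho=d(u,v)$. All anchors lie in $A_v$, so $g_{v,\tau}(u)\le\min\{1,e^{1-\epsilon(\rho-R)}\}$.

Suppose $\epsilon R\ge1$. The claim is clear for $\rho\le R$. For $\rho\ge R$, the function $\rho e^{1-\epsilon(\rho-R)}$ is decreasing, so it is at most $eR$.

Suppose $\epsilon R<1$. The triangle inequality and privacy give
$$\rho\le\sum_yM_{uy}\big(d(u,y)+d(v,y)\big)\le\ell+e^{\epsilon\rho}\ell.$$
Hence $\rho\, g_{v,\tau}(u)\le e^2\rho e^{-\epsilon\rho}\le2e^2\ell\le R$. This proves (4).

**Step 3: concentration.** Let $X_i$ be independent, with $|X_i|\le3b/(\zeta k)$ and $\sum\mathbb E|X_i|\le b$. Then $\sum\mathbb EX_i^2\le3b^2/(\zeta k)$, and Bernstein's inequality gives
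$$\Pr\Big[\big|\textstyle\sum_i(X_i-\mathbb EX_i)\big|>\zeta b\Big]\le2e^{-\zeta^3k/7}=2n^{-1/\zeta}.$$
We apply this in four ways. The index $i$ ranges over all samples, and discarded samples have score zero.

1. Take $X_i=\phi_i(u)$ and $b=1$. With Step 1, this gives $1-2\zeta\le Z(u)\le1+\zeta$.
2. For $\rho=d(u,u')\le1/\alpha$, take $X_i=\phi_i(u)-\phi_i(u')$ and $b=2\alpha\rho$. The hypotheses hold because $|X_i|\le2\alpha\rho\,\phi_i(u)$. With Lemma 1, this gives $|Z(u)-Z(u')|\le5\zeta\alpha\rho$. For $\rho>1/\alpha$, the same bound follows from item 1.
3. Take $X_i=d(u,v_i)\phi_i(u)$ and $b=\ell$, using (4) and $F\le M$. This gives $\sum_vd(u,v)G_{uv}\le\mathcal L(M,u)+\zeta\ell$.
4. Let $X_i$ indicate that $u$ is an anchor of sample $i$. A sample from column $v$ has this property with probability at most $f_v(u)\le M_{uv}$, so we may take $b=s$. Then $u$ is an anchor at most $2s$ times.

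There are at most $2n^2$ events, so all of them hold except with probability $4n^{2-1/\zeta}<\zeta/2$. By Markov's inequality, $\sum c_{uv}G_{uv}\le(1+\zeta)\sum c_{uv}M_{uv}$ with probability at least $\zeta/(1+\zeta)>\zeta/2$. Fix an outcome in which all these bounds hold.

**Step 4: the guarantees.** Dividing by $Z\ge1-2\zeta$ gives
$$\mathcal L(H,u)\le\mathcal L(M,u)+4\zeta\ell,\qquad\sum c_{uv}H_{uv}\le(1+4\zeta)\sum c_{uv}M_{uv},$$
and $4\zeta\le\delta$.

By items 1 and 2, $Z$ is $6\zeta\alpha$-smooth. So the privacy parameter of $H$ is at most
$$(1+\theta)\frac{(1+2\beta)(1+6\beta)}{1-8\beta}\,\epsilon\le(1+\theta+25\beta)\epsilon=(1+\eta-25\beta)\epsilon.$$

Finally, $2s\le28\,\zeta^{-4}\beta^{-1/\theta}\ln n$, where $\zeta^{-4}\le256\,\delta^{-4}\beta^{-4}$ and $\beta^{-4}=e^{O(1/\eta)}$. Also
$$\frac{\ln(1/\beta)}\theta\le\frac{(\Lambda+\ln\Lambda+\ln100)(1+1/\Lambda)}\eta=\frac{\Lambda+\ln\Lambda+O(1)}\eta.$$
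This gives the stated $r$. ∎

**Remark (finite precision).** Let $d_{\min}$ be the least positive distance, and put $\omega=\zeta\min(1,\epsilon d_{\min})$. Multiplying each weight by a factor in $[e^{-\omega},e^{\omega}]$ keeps the scores $\alpha$-smooth and changes $\ln Z$ by at most $\omega$. This costs at most $2\zeta\epsilon$ in privacy, which is within the spare $25\beta\epsilon$, and a factor $e^{2\zeta}$ in loss. So $O(\log(1/\omega))$ iterations of $\Psi$ suffice. When $\epsilon d_{\min}\ge1/\mathrm{poly}(n)$, as in Theorem 2, rounding gives a local encoding with $O(\log(nr))$ bits per anchor.

### A.4 Proof of Proposition 1

Let $\mathcal K_v$ be the polytope of $\epsilon$-smooth $f$ with $f\le1$ and $d(u,v)f(u)\le\ell$ for all $u$. The optimal mechanism lies in $\mathcal K=\prod_v\mathcal K_v$. It satisfies the $O(n^2)$ linear constraints
$$\pm(Z_G(u)-1)\le0,\qquad\frac{Z_G(u)-Z_G(u')}{\min\{1,\epsilon d(u,u')\}}\le0,\qquad\frac1\ell\sum_vd(u,v)G_{uv}-1\le0.$$
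On $\mathcal K$, each left side has absolute value at most $n$.

We use the standard exponential weights guarantee [Arora et al., 2012]. Given $q$ linear constraints that are feasible and bounded in absolute value by $w$ on a convex set, $O(w^2\ln q/\delta^2)$ linear minimizations over that set produce points whose average violates each constraint by at most $\delta$. Each objective is the sum of the constraints, weighted exponentially in their accumulated violations.

Here $T=O(n^2\ln n/\delta^2)$ rounds suffice. The weights are determined by the accumulated row sums and row losses, which are $2n$ numbers. Each minimization splits into $n$ LPs with $n$ variables.

Let $\bar Z$ be the row sums of the average. Run the procedure again with the same tie-breaking, and divide each of its $nT$ columns by $T\bar Z$ as it is produced. The resulting columns are $(1+2\delta)\epsilon$-smooth, sum to one in every row, and have loss at most $\ell(1+\delta)/(1-\delta)$.

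The proof of Theorem 1 uses neither the number of columns nor the distinctness of their labels, and it works with any upper bound on the loss. So we can feed these columns to Algorithm 1 one at a time, keeping only the nonempty clusters. Items 1–4 of Step 3 fail with probability less than $\zeta/2<0.01$. ∎

### A.5 Proof of Theorem 2

Let $\eta\le1/2$ and $\delta\le1$. Let $S\ge4$ and $Q\ge S^8$ be powers of two with $Q^{20}\le n$. Put
$$K=S^3,\qquad\sigma=\ln S,\qquad J=\ln Q,\qquad D=2J,\qquad\xi=\frac{\delta D}\sigma+\frac3S,$$
and assume
$$Q^{-\eta}\ge8(\xi+K^\eta-1). \tag{5}$$
We prove both conclusions with
$$r=\frac{Q\ln n}{320\,S^9\ln Q}, \tag{6}$$
and choose $S$ and $Q$ at the end.

**Step 1: the spaces.** Let $t=\lfloor\ln n/(4J)\rfloor$, so that $t\ge5$ and $t\ge\ln n/(5J)$. Let $m=tQ$ and $g=\binom mt$. Then $m\le g\le(eQ)^t\le\sqrt n$. Let $N=\lfloor n/(4Kg)\rfloor$, so that $N\ge n/(8Kg)\ge Q^8$.

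The space contains a set $Y$ of $m$ points and $N$ weighted trees. Each tree has a *hub*, to which we attach:

- $g$ *probes*, each by an edge of length $J$;
- $g$ *groups* of $K$ legs. A leg consists of a *relay*, joined to the hub by an edge of length $2\sigma$, and a *tip*, joined to the relay by an edge of length $\sigma$.

A tree has at most $3Kg$ points, so this uses at most $3n/4+m\le n$ points. Add filler points to reach exactly $n$. The total number of groups is $\Gamma=Ng\ge n/(8K)$.

Each point $x$ has a target set $T(x)\subseteq Y$:

- the probes of a tree receive all the $t$-subsets of $Y$;
- the tips of a group receive the parts of a partition of $Y$ into $K$ equal sets;
- all other points have $T(x)=Y$.

The family consists of all choices of these partitions.

Call each tree a *block*, and let each remaining point be a block by itself. Inside a tree, use the path metric. Points in different blocks are at distance $D$ if one lies in the target set of the other, and at distance $D+\sigma$ otherwise. Nonzero distances within a block lie in $[\sigma,D]$, and distances across blocks lie in $\{D,D+\sigma\}$. The triangle inequality follows.

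**Step 2: $\mathrm{OPT}(1)\le D+\sigma/S$.** Let $U_T$ be the uniform distribution on $T$. Define a mechanism as follows.

- Hubs, fillers and points of $Y$ use $U_Y$.
- A probe with target set $T$ uses $\frac1QU_Y+(1-\frac1Q)U_T$.
- A tip with target set $T$ uses $\frac1{S+1}U_Y+\frac S{S+1}U_T$.
- The relay of that tip uses $\frac S{S+1}U_Y+\frac1{S+1}U_T$.

All densities with respect to $U_Y$ lie in $[1/Q,Q]$. This gives privacy across blocks, since $e^D=Q^2$, and on hub–probe edges. A relay has density between $S/(S+1)$ and $(S+K)/(S+1)\le S^2$, which gives privacy on hub–relay edges. The mixture weights of a relay and its tip differ by a factor $S$, which gives privacy on the remaining edges.

Every point outputs an element of $Y$ and misses its target set with probability at most $1/S$. The bound follows.

**Step 3: what a near-optimal mechanism must do.** Let $H$ be $(\eta,\delta)$-optimal, and write $H(x,A)=\sum_{v\in A}H_{xv}$. Fix $y_0\in Y$. Call a tree $\mathcal T$ *quiet* if $H(y_0,\mathcal T)\le2/N$. At least half of the trees are quiet. Fix one.

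For $x\in\mathcal T$ we have $(1+\eta)d(x,y_0)\le6J$, so $H(x,\mathcal T)\le2Q^6/N\le2/Q^2$. If $x$ is a probe or a tip, every output outside $T(x)\cup\mathcal T$ is at distance $D+\sigma$. Hence
$$D+\sigma\big(1-H(x,T(x))\big)-\frac{2(D+\sigma)}{Q^2}\le\mathcal L(H,x)\le(1+\delta)\Big(D+\frac\sigma S\Big).$$
Since $2(D+\sigma)/Q^2\le\sigma/S$, we get
$$H(x,T(x))\ge1-\xi\ge\tfrac12, \tag{7}$$
where the last step uses (5).

Let $\mu$ be the row of the hub. Let $L$ consist of the $m/2$ points of $Y$ with the smallest $\mu$-mass, so that $\mu(y)\le2/m$ on $L$. Consider the probe whose target set is the $t$ lightest points of $L$. By (7) and privacy,
$$\tfrac12\le Q^{1+\eta}\cdot\frac{2t}m\,\mu(L)=2Q^\eta\mu(L).$$
By (5), $\mu(L)\ge2(\xi+K^\eta-1)$.

Now take a group in $\mathcal T$, with tips $a_j$, relays $b_j$ and target sets $T_j=T(a_j)$. Privacy gives $H(a_j,T_j\setminus L)\le K^{1+\eta}\mu(T_j\setminus L)$. The $T_j$ are disjoint, so (7) yields
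$$\begin{aligned}\sum_jH(a_j,T_j\cap L)&\ge K(1-\xi)-K^{1+\eta}(1-\mu(L))\\&\ge K\big(\mu(L)-\xi-(K^\eta-1)\big)\ \ge\ K\xi\ \ge\ 3S^2.\end{aligned}$$
Passing from tips to relays loses a factor of at most $S^{1+\eta}\le S^2$. For $y\in L$ we also have $H_{b_jy}\le S^{2(1+\eta)}\mu(y)\le2K/m$. Therefore
$$X:=\sum_{j=1}^K\ \sum_{y\in T_j}\min\Big\{H_{b_jy},\frac{2K}m\Big\}\ge3. \tag{8}$$
So every $(\eta,\delta)$-optimal mechanism satisfies (8) for at least $\Gamma/2$ groups.

**Step 4: counting parameters.** Suppose $H$ normalizes the matrix $G$ of a clustered mechanism with overrides. Fix a group satisfying (8). Call $y\in Y$ *marked* if a cluster labeled $y$ has an anchor in this group, or if some entry $G_{b_jy}$ is overridden.

The relays of the group have equal distances to every point outside the group. So for unmarked $y$, the entry $G_{b_jy}$ has a value $G_y$ that does not depend on $j$. The unmarked points therefore contribute at most
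$$\frac{\sum_{y\text{ unmarked}}G_y}{\min_jZ_G(b_j)}\le1$$
to $X$. Each marked point contributes at most $2K/m$, so at least $m/K$ points are marked.

Each anchor or override marks at most one point, in one group. The size is thus at least
$$\frac\Gamma2\cdot\frac mK\ge\frac{nm}{16K^2}\ge nr.$$

**Step 5: counting bits.** Split $Y$ into $m/K$ packets of size $K$. Independently for each group and each packet, assign the points of the packet to the $K$ tips by a uniformly random bijection. This defines a random member of the family.

The distances from a relay do not depend on these choices. So once the string $z$ is fixed, the decoded rows of all relays are fixed. For each group, $X$ is then a sum of independent packet contributions in $[0,h]$, where $h=2K^2/m$, and $\mathbb EX\le1$. Thus $\mathbb Ee^{X/h}\le e^{(e-1)/h}$, and
$$\Pr[X\ge3]\le e^{-1/h}.$$
Different groups are independent. Since $m\ge8K^2$, the probability that (8) holds for at least $\Gamma/2$ groups is at most
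$$2^\Gamma e^{-\Gamma m/(4K^2)}\le2^{-\Gamma m/(8K^2)}.$$
Every member of the family must be served by some string. By a union bound, the length of the strings is at least
$$\frac{\Gamma m}{8K^2}\ge\frac{nm}{64K^3}\ge nr.$$

**Step 6: choosing $S$ and $Q$.**

*Case (a).* Let $\Lambda=\ln(1/\eta)$. Let $S$ be the power of two in $[1/\eta,2/\eta)$, and let $Q$ be the largest power of two with $Q^\eta\le1/(40\eta\Lambda)$. For small $\eta$ we have $Q\ge S^8$ and $\ln Q\le\Lambda/\eta$, so $Q^{20}\le n$. Also $\xi\le5\eta$ and $K^\eta-1\le4\eta\Lambda$, so (5) holds once $\Lambda\ge5$.

We have $Q\ge\frac12(40\eta\Lambda)^{-1/\eta}$, and the denominator in (6) is polynomial in $1/\eta$. So (6) is at least $(50\eta\Lambda)^{-1/\eta}\ln n$ for small $\eta$.

*Case (b).* Let $S$ be the largest power of two with $S^{400}\le n$ and $S^{20\eta}\le1.1$, and let $Q=S^{20}$. For suitable $\eta_0$ and $n_0$ we have $S\ge512$. Then $\xi\le0.046$ and $K^\eta-1\le0.015$, while $Q^{-\eta}\ge1/1.1$. So (5) holds.

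The value (6) equals $S^{11}\ln n/(6400\ln S)$, which is at least $2S\ln n$. By the maximality of $S$, we have $2S\ge\min\{e^{1/\eta},n\}^{1/400}$. ∎

### A.6 Proof of Theorem 3

**Privacy.** Let $G$ be feasible. Chaining the constraints along spanner paths shows that its columns are $(1+\eta)\alpha$-smooth and that
$$|Z_G(u)-Z_G(u')|\le3\eta(1+\eta)\alpha\,d(u,u').$$
Since $Z_G\ge3/4$, the row sums are $4\eta(1+\eta)\alpha$-smooth. This gives the privacy claim. Normalization multiplies the loss by at most $1/(1-\eta)$.

**The LP value is at most $\mathrm{OPT}(\epsilon)+\nu$.** Round the output of an optimal mechanism to the nearest point of $V$. The result $M$ is $\epsilon$-private, with loss at most $\mathrm{OPT}(\epsilon)+\nu\le5\ell$. Set
$$Y_v=M_{vv}e^{\eta\epsilon R},\qquad G_{uv}=\min\{M_{uv},\,Y_ve^{-\alpha d(u,v)}\}.$$
The columns of $G$ are $\alpha$-smooth.

If $d(u,v)>R$, then $Y_ve^{-\alpha d(u,v)}\le M_{vv}e^{-\epsilon d(u,v)}\le M_{uv}$. So $G$ has the required tails.

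If $d(u,v)\le\eta R/3=5\ell/\eta$, then $Y_ve^{-\alpha d(u,v)}\ge M_{vv}e^{\epsilon d(u,v)}\ge M_{uv}$. So $G_{uv}=M_{uv}$.

By Markov's inequality, Lemma 1 applies with $\zeta=\eta$. Hence $G$ is feasible, and $G\le M$ bounds its objective.

**Part (a).** A ball of radius $R$ contains at most $(R/\nu)^{O(\kappa)}=\eta^{-O(\kappa)}$ net points, which bounds the number of variables. Every metric of doubling dimension $\kappa$ has a $(1+\eta)$-spanner of maximum degree $\eta^{-O(\kappa)}$ [Chan et al., 2005]. A smoothness constraint between two tail entries holds automatically and can be dropped, as observed by Imola et al. [2022]. This leaves $\eta^{-O(\kappa)}n$ constraints. The loss is at most
$$\frac{1+2\eta}{1-\eta}\,\mathrm{OPT}(\epsilon)\le(1+4\eta)\mathrm{OPT}(\epsilon).$$

**Part (b).** We use the packing argument of Imola et al. [2022]. The balls $B(v,2\ell)$ for $v\in V$ are disjoint. On input $v$, an optimal mechanism puts mass at least $1/2$ on $B(v,2\ell)$. On input $u$, it therefore puts mass at least $e^{-\epsilon R}/2$ on each such ball with $v\in B(u,R)$. Hence $|V\cap B(u,R)|\le2e^{\epsilon R}$.

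If $\epsilon R\le\ln r$, the LP has $O(nr)$ variables and yields loss at most $5\ell/(1-\eta)$.

Otherwise $\mathrm{OPT}(\epsilon)\ge\ell/2>\eta^2\ln r/(30\epsilon)$. The exponential mechanism errs by more than $x$ with probability at most $ne^{-\epsilon x/2}$, so its loss is at most $2(1+\ln n)/\epsilon$. Comparing the two bounds proves the claim. ∎
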